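# A linear time algorithm for the weighted lexicographic rectilinear 1-center problem in every fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the weighted lexicographic rectilinear 1-center problem in $\mathbb R^d$ deterministically in $d^{O(d)}n$ time, which is optimal for every fixed $d$. Linear time was known for $d\le 2$. In fixed dimension the algorithm remains linear in the input size for arbitrary convex piecewise linear costs and linear side constraints. For the $l_\infty$ norm we lower the known $O(d^2n)$ bound to $O(dn\log^2 d)$ deterministic time and $O(dn\log d)$ expected time. For the discrete problem with the $l_1$ or $l_\infty$ norm in fixed dimension we prove a tight $\Theta(n\log n)$ bound, where only $O(n^2)$ was known for $d\ge2$. All bounds count operations on real numbers.

## 1 Introduction

The input of the *weighted lexicographic 1-center problem* (*lex1-center problem*) consists of customers $p_1,\dots,p_n\in\mathbb R^d$ with positive weights $\omega_1,\dots,\omega_n$. A center located at $x$ costs customer $i$ the amount $f_i(x)=\omega_i\|x-p_i\|$. Let $Q(x)$ be the vector of the costs $f_1(x),\dots,f_n(x)$ in non-increasing order. An *optimal center* minimizes $Q(x)$ in the lexicographic order $<_L$. It serves the worst-off customer as well as possible, then the second worst-off, and so on. The model was studied by Ogryczak [O97], and its *rectilinear* version is the one with the $l_1$ norm.

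Halman [H03] found an optimal center for the planar rectilinear problem in $O(n)$ time, and showed that writing down the sorted optimal vector needs $\Omega(n\log n)$ time. His algorithm turns $l_1$ into $l_\infty$ by a linear map and then treats one coordinate at a time. He also outlined an $O(d^2n)$ algorithm for $l_\infty$ in $\mathbb R^d$. This does not cover the rectilinear problem for $d\ge3$, where the two unit balls have $2^d$ and $2d$ facets and are not linearly equivalent. For the *discrete* problem, in which the center must be a customer, [H03] reports an $O(n^2)$ algorithm of Tamir for $l_\infty$ in fixed dimension $d\geq 2$. We know of no later improvement of these bounds.

General methods for lexicographic minimax problems determine the optimal vector entry by entry, and may solve $n$ optimization problems (see [OS06]). When the costs are affine, about $d$ rounds suffice, since each round can be made to lower the dimension of the set of candidates. This is the idea of the nucleolus scheme of [MPS79]. A distance function, however, can be flat on part of that set, and then minimizing it need not lower the dimension.

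**Example 1** *In $\mathbb R^3$ with the $l_1$ norm and unit weights, let $p_1=(-2,-2,-2)$, $p_2=(2,2,2)$ and $p_i=(c_i,c_i,c_i)$, where $0<c_3<\dots<c_n\le1$. The least possible maximal cost is $6$, and it forces $x_1+x_2+x_3=0$. On this plane $f_i(x)\ge3c_i$ for $i\geq 3$, with equality exactly when all coordinates of $x$ are at most $c_i$. The optimal vector is $(6,6,3c_n,\dots,3c_3)$. After each of its entries is fixed, the remaining candidates still form a two-dimensional set.*

We shall treat a more general problem. Each cost is a maximum of convex *pieces*, and the center is restricted to a convex region:

$$f_i=\max_{g\in G_i}g,\qquad X=\{x\in Z\mid g(x)\le0\ \text{ for all } g\in G_0\}. \tag{1}$$

Here $G_0,\dots,G_n$ are finite sets of convex functions $\mathbb R^d\to\mathbb R$, of total size $N$, and only $G_0$ may be empty. The set $Z$ is a given compact box, and we assume $X\ne\emptyset$. Since $Q$ is continuous and $X$ is compact, an optimal center in $X$ exists. We consider two kinds of input.

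- **Linear input.** All pieces are affine. We count arithmetic operations and comparisons on real numbers.
- **Semialgebraic input.** The dimension is fixed, and the graph of each piece is described by a bounded number of polynomial inequalities of bounded degree. We also allow exact extraction of the real roots of a polynomial of bounded degree. By quantifier elimination [BPR06], each subproblem below that involves $O(1)$ pieces then takes $O(1)$ time.

Our results are the following.

1. All optimal centers of (1) are found deterministically in $d^{O(d)}N$ time for linear input, and in $O(N)$ time for semialgebraic input (Theorem 3). In particular, the rectilinear problem takes $d^{O(d)}n$ time (Corollary 1). For $d=1$, read $d^{O(d)}$ as a constant.
2. For $l_\infty$ with no side constraints, $d$ part of the input and $\mu=\min\{n,d\}\geq2$, the problem takes $O(dn\log^2\mu)$ deterministic time and $O(dn\log\mu)$ expected time (Theorem 4). The input has size $\Theta(dn)$.
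3. For a fixed polyhedral norm in fixed dimension, the best of $m$ given candidate centers is found in $O(m+n\log n)$ time. The resulting $O(n\log n)$ bound for the discrete problem is optimal for algebraic computation trees (Theorem 5).

The common tool is to give each customer a *floor*, a lower bound on its cost that accounts for every flat part of that cost on the current affine subspace. This extends the min rays problem of [H03], which is the case of an axis-parallel line. We show that one minimax problem with floors always either lowers the dimension or finishes the computation.

**Organization of the paper:** Section 2 introduces the floor problem and proves the dimension reduction. Section 3 solves the floor problem in linear time, and Section 4 derives the main theorem. Sections 5 and 6 deal with the $l_\infty$ norm in high dimension and with the discrete problem. Section 7 lists what remains open.

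## 2 The restricted lex1-center problem vs. the floor problem

Restrict the center to a flat (affine subspace) $A$. The *floor* of customer $i$ on $A$ is

$$a_i=\max_{g\in G_i}\ \inf_{x\in A}g(x)\ \in\mathbb R\cup\{-\infty\}. \tag{2}$$

Thus $f_i\ge a_i$ on $A$. For linear input, $a_i$ is the largest value of a piece of $f_i$ that is constant on $A$, or $-\infty$ if no piece is constant. For $x\in A$ put

$$u(x)=\max\{f_i(x)\mid f_i(x)>a_i\},\qquad \max\emptyset=-\infty .$$

**Lemma 1** *If $x,y\in A$ and $u(y)<u(x)$, then $Q(y)<_LQ(x)$.*

**Proof:** Let $z\in A$ and $s>u(z)$. Then $f_i(z)\ge s$ if and only if $a_i\ge s$. Put $t=u(x)$. For every $s>t$, the vectors $Q(x)$ and $Q(y)$ therefore have the same number of entries that are at least $s$. So their entries above $t$ coincide.

The number of entries of $Q(y)$ that are at least $t$ equals $|\{i\mid a_i\ge t\}|$. In $Q(x)$ this number is larger, because some $i$ has $f_i(x)=t>a_i$. Hence at the first position where the vectors differ, $Q(x)$ has the entry $t$ and $Q(y)$ has a smaller one. ∎

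Suppose now that $A$ contains all optimal centers. The *floor problem* asks for the minimum of $u$ on $X\cap A$. With variables $t\in\mathbb R\cup\{-\infty\}$ and $x\in Z\cap A$, it reads

$$\begin{array}{lll}\textit{minimize}& t\\ \textit{subject to}& g(x)\le\max\{t,a_i\}& g\in G_i,\ i=1,\dots,n,\\ & g(x)\le 0& g\in G_0 .\end{array}\tag{3}$$

Let $H$ be the set of these $N$ constraints. For $R\subseteq H$, let $K_R(t)$ be the set of all $x\in Z\cap A$ for which $(t,x)$ satisfies $R$. These sets are compact and convex, grow with $t$, and are nonempty for large $t$. Moreover $K_R(t)=\bigcap_{t'>t}K_R(t')$. So there is a least $t\geq-\infty$ with $K_R(t)\ne\emptyset$, which we denote by $\tau(R)$.

**Lemma 2** *If $\tau(R)>-\infty$, then the affine hull of $K_R(\tau(R))$ is a proper subflat of $A$.*

**Proof:** Write $\tau=\tau(R)$. If the claim fails, the convex set $K_R(\tau)$ has a point $x$ that is interior relative to $A$. Consider a constraint $g\le\max\{t,a_i\}$ of $R$ with $g(x)>a_i$. Then $a_i<g(x)\le\tau$, so $g\le\tau$ throughout $K_R(\tau)$.

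Suppose that $g(x)=\tau$. Then $x$ is a local maximum of $g$ on $A$. By (2), some $y\in A$ has $g(y)<g(x)$. By convexity, the points just beyond $x$ on the line from $y$ through $x$ have values above $g(x)$, a contradiction.

Hence $g(x)<\tau$ for each of the finitely many such constraints. It follows that $x\in K_R(t)$ for some $t<\tau$, contrary to the definition of $\tau$. ∎

**Theorem 1** *Let $A$ contain all optimal centers, and let $B\subseteq H$ satisfy $\tau(B)=\tau(H)=\tau$.*

*(a) If $\tau=-\infty$, then the set of optimal centers is $K_H(-\infty)=\{x\in X\mid f_i(x)\le a_i \text{ for all } i\}$, and $f_i=a_i$ on this set.*

*(b) If $\tau>-\infty$, then the affine hull of $K_B(\tau)$ is a proper subflat of $A$ that contains all optimal centers.*

**Proof:** By Lemma 1, every optimal center minimizes $u$ on $X\cap A$. It therefore lies in $K_H(\tau)\subseteq K_B(\tau)$. Part (b) now follows from Lemma 2.

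In case (a), every point of $K_H(-\infty)$ has $f_i=a_i$ for all $i$. So the optimal vector consists of the sorted floors. Any $x\in X$ with $f_i(x)\le a_i$ for all $i$ is at least as good. It is therefore optimal, and hence lies in $K_H(-\infty)$. ∎

## 3 A linear time solution algorithm for the floor problem

Problem (3) is a quasiconvex program in the sense of Amenta, Bern and Eppstein [ABE99], and the methods of this section are known. We use Clarkson's algorithm [Cl95], first derandomized by Chazelle and Matoušek [CM96], with the blockwise nets of Chan [Ch18]. We give the argument in order to cover the floors and the dependence on $d$. Nothing in this section uses (2), so the floors may be arbitrary.

For $R\subseteq H$, let $\operatorname{val}(R)$ be the lexicographically least pair $(t,x)$ that satisfies $R$. It exists by compactness, and it does not decrease when constraints are added. Put $\delta=2d+2$. A *basis* of $R$ is a set $B\subseteq R$ with $|B|\le\delta$ and $\operatorname{val}(B)=\operatorname{val}(R)$.

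**Lemma 3** *Every $R\subseteq H$ has a basis.*

**Proof:** Let $\operatorname{val}(R)=(\tau,x)$. For each $t<\tau$, Helly's theorem gives at most $d+1$ constraints of $R$ that no $(t,y)$ with $y\in Z\cap A$ satisfies. There are finitely many subsets of $R$, so one of them, $B_1$, serves for values of $t$ arbitrarily close to $\tau$. Then $\tau(B_1)=\tau$. If $\tau=-\infty$, take $B_1=\emptyset$.

The set $Y=\{y\in Z\cap A\mid y<_Lx\}$ is convex and disjoint from $K_R(\tau)$. By Helly's theorem, $Y\cap K_{B_2}(\tau)=\emptyset$ for some $B_2\subseteq R$ of size at most $d+1$. The set $B_1\cup B_2$ is a basis. ∎

Call a quantity *small* if it is $d^{O(d)}$ for linear input, or $O(1)$ for semialgebraic input. For $|B|\le\delta$, both $\operatorname{val}(B)$ and the affine hull of $K_B(\tau(B))$ can be computed in small time. For semialgebraic input this is quantifier elimination. For linear input, we first test whether $K_B(-\infty)$ is empty. If it is, the floors cut the $t$-axis into $O(d)$ intervals, and on each interval we have a linear program with $O(d)$ constraints. These programs are solved by listing vertices, as is the problem of finding the least point and the affine hull of the polytope $K_B(\tau(B))$.

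Let $\varepsilon=1/(2(\delta+1)^2)$.

**Lemma 4** *There is an integer $b$, polynomial in $d$ for linear input and constant for semialgebraic input, with the following property. Given $R\subseteq H$ with $|R|\ge b$, we can find a set $R_0\subseteq R$, in small time per constraint, such that $|R_0|\le\varepsilon|R|$ and every pair satisfying $R_0$ violates at most $\varepsilon|R|$ constraints of $R$.*

**Proof:** Split $R$ into blocks of sizes between $b$ and $2b$, and consider a block of size $w$. Whether $(t,x)$ violates a constraint depends only on the signs of $g(x)-t$ and $g(x)-a_i$, or on the sign of $g(x)$ if $g\in G_0$. For a given $x$, the value $t=-\infty$ behaves like a sufficiently negative real number.

For linear input, the sets of violated constraints can thus be read off an arrangement of at most $2w$ hyperplanes in $\mathbb R^{d+1}$. There are at most $w^E$ such sets, with $E=O(d)$, and they can be listed in $w^{O(d)}$ time. For semialgebraic input, they are determined by the signs of $O(w)$ polynomials of bounded degree in $d+1$ variables. The same bound then holds with a constant $E$ [BPR06].

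We hit all listed sets of size greater than $\varepsilon w$ greedily. By averaging, some constraint lies in at least an $\varepsilon$ fraction of the sets not yet hit. Hence $1+\varepsilon^{-1}E\ln w$ constraints suffice. This is at most $\varepsilon w$ if $b$ is a sufficiently large polynomial in $E/\varepsilon$.

Let $R_0$ be the union of the hitting sets. A pair satisfying $R_0$ violates at most an $\varepsilon$ fraction of each block. ∎

**Theorem 2** *The pair $\operatorname{val}(H)$ and a basis of $H$ can be computed deterministically in $d^{O(d)}N$ time for linear input, and in $O(N)$ time for semialgebraic input.*

**Proof:** We describe a recursive procedure for $R\subseteq H$. If $|R|<b$, we try all subsets of size at most $\delta$ and return one of largest value. This is correct by Lemma 3 and takes small time.

Otherwise we start with $R'=R_0$ from Lemma 4. We compute $(t,x)=\operatorname{val}(R')$ and a basis of $R'$ recursively, and we find the set $V$ of constraints of $R$ that $(t,x)$ violates. If $V=\emptyset$, then $\operatorname{val}(R)=(t,x)$ and we return the basis. If not, we add $V$ to $R'$ and repeat. Since $(t,x)$ satisfies $R_0$, we always have $|V|\le\varepsilon|R|$.

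Fix a basis $B^*$ of $R$. If $V\cap B^*=\emptyset$, then
$$\operatorname{val}(R)=\operatorname{val}(B^*)\le_L(t,x)\le_L\operatorname{val}(R),$$
and so $V=\emptyset$. Thus each repetition adds a new element of $B^*$ to $R'$.

There are therefore at most $\delta+1$ recursive calls, each on at most $(\delta+1)\varepsilon|R|$ constraints. Their total size is at most $|R|/2$. The remaining work, including the calls on fewer than $b$ constraints, is small per constraint of $R$. Summing a geometric series gives the bound. ∎

## 4 A linear time solution algorithm for the lex1-center problem

Start with $A=\mathbb R^d$. Compute the floors (2), in small time per piece. Solve the floor problem by Theorem 2, obtaining $\operatorname{val}(H)=(\tau,x)$ and a basis $B$. If $\tau=-\infty$, return $x$ and the floors. Otherwise replace $A$ by the affine hull of $K_B(\tau)$ and repeat.

By Theorem 1, the flat $A$ always contains all optimal centers, its dimension drops at each repetition, and the output is correct. There are at most $d+1$ rounds, regardless of $n$. In Example 1 the first round finds the plane, and the second finds the floors $6,6,3c_3,\dots,3c_n$ and stops. We have obtained our main result.

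**Theorem 3** *For the lex1-center problem (1), one can compute an optimal center and numbers $a_1,\dots,a_n$ such that the set of all optimal centers is $\{x\in X\mid f_i(x)\le a_i \text{ for all } i\}$. The algorithm is deterministic. It takes $d^{O(d)}N$ time for linear input and $O(N)$ time for semialgebraic input.*

**Corollary 1** *The weighted lexicographic rectilinear 1-center problem in $\mathbb R^d$ is solvable in $d^{O(d)}n$ time, hence in optimal $\Theta(n)$ time for fixed $d$. In fixed dimension, and with root extraction, $O(n)$ time also suffices when each customer has its own semialgebraic norm of constant description complexity.*

**Proof:** A weighted $l_1$ distance is a maximum of $2^d$ affine pieces, so $N=2^dn$. Let $Z$ be the bounding box of the customers. Projecting an outside point onto $Z$ strictly decreases all its $l_1$ distances to the customers, so $Z$ contains all optimal centers.

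For the second claim, each cost is a single piece. Every optimal center lies in the compact set $\{x\mid f_1(x)\le\max_i f_i(p_1)\}$. We take its bounding box as $Z$, which needs $O(n)$ time. ∎

## 5 A nearly linear time solution algorithm for the $l_\infty$ norm in high dimension

Here $f_i(x)=\omega_i\max_k|x_k-p_{ik}|$, there are no side constraints, and $\mu=\min\{n,d\}\ge2$. As in [H03], we fix one coordinate at a time. The saving comes from sharing the work between rounds.

Let $A$ be the flat on which some coordinates are fixed and the others are *free*. Assume that it contains all optimal centers. With the pieces $\omega_i|x_k-p_{ik}|$, the floor $a_i$ is the maximum of $0$ and of the pieces of the fixed coordinates. For a free coordinate $k$ and $t\ge0$, put

$$J_k(t)=\bigcap_{i=1}^n\Big[p_{ik}-\frac{\max\{t,a_i\}}{\omega_i},\ p_{ik}+\frac{\max\{t,a_i\}}{\omega_i}\Big]. \tag{4}$$

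The set $\{x\in A\mid u(x)\le t\}$ is the product of these intervals and the fixed coordinates. Let $t_k$ be the least $t\ge0$ with $J_k(t)\ne\emptyset$, and let $\tau=\max_k t_k$, or $\tau=0$ if no coordinate is free.

Finding $t_k$ is a one-dimensional floor problem, for which we may take $Z=[\min_ip_{ik},\max_ip_{ik}]$. By Theorem 2 it takes $O(n)$ time. The same holds for any subset of the customers, in time linear in its size.

If $\tau=0$, the intervals $J_k(0)$ describe exactly the points of $A$ at which every cost equals its floor. These are the optimal centers.

If $\tau>0$, choose $k$ with $t_k=\tau$. The bounds in (4) are continuous in $t$, so $J_k(\tau)$ is a single point $y$. By Lemma 1, all optimal centers have $x_k=y$. We *fix* this coordinate and replace each $a_i$ by $\max\{a_i,\omega_i|y-p_{ik}|\}$.

**Lemma 5** *Fixing a coordinate changes no floor that is at least $\tau$, raises no floor above $\tau$, and does not increase $\tau$. At most $\mu$ coordinates are ever fixed.*

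**Proof:** The first two claims hold because $\omega_i|y-p_{ik}|\le\max\{\tau,a_i\}$. The third holds because larger floors give larger intervals.

Some customer has $a_i<\tau=\omega_i|y-p_{ik}|$, since otherwise $y\in J_k(t)$ for some $t<\tau$. Its floor becomes $\tau$, and is never again below the current value of $\tau$. So no customer plays this role twice, and at most $\min\{n,d\}$ coordinates are fixed. ∎

We use two data structures for the convex hull of at most $\mu$ points in the plane under insertions and deletions. Repeated points are stored once, with a counter.

- Brodal and Jacob [BJ02] support updates in $O(\log\mu)$ amortized time and extreme point queries in $O(\log\mu)$ time.
- Overmars and van Leeuwen [OL81] support updates in $O(\log^2\mu)$ time and keep the hull vertices in order in a balanced tree. With subtree sizes stored, binary search along the hull and selection by rank take $O(\log\mu)$ time.

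**Theorem 4** *The weighted lex1-center problem with the $l_\infty$ norm in $\mathbb R^d$ is solvable deterministically in $O(dn\log^2\mu)$ time. It is also solvable in $O(dn\log\mu)$ expected time by a randomized algorithm that is always correct.*

**Proof:** Let $s=\lceil n/\mu\rceil$, and split the customers into $s$ groups of size at most $\mu$. Each customer is *active* or *retired*. We maintain a level $T\ge\tau$ such that active customers have $a_i\le T$ and retired customers have $a_i\ge T$. Initially $T=\infty$ and all customers are active.

By Lemma 5, the floor of a retired customer never changes. Its interval in (4) is therefore constant for $t\le T$. For each free $k$ we record the retired customers with the largest left endpoint and with the smallest right endpoint. For each group and each free $k$ we maintain the convex hull of the points $(1/\omega_i,p_{ik})$ of its active members.

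*One step.* Let $W$ consist of the $s$ active customers with the largest floors, or of all active customers if there are fewer. Let $\theta$ be the largest floor of an active customer outside $W$, or $0$ if there is none. Delete $W$ from the hulls.

For $\theta\le t\le T$, the customers left in the hull of a group contribute to (4) the interval

$$\Big[\max_i\,(p_{ik}-t/\omega_i),\ \min_i\,(p_{ik}+t/\omega_i)\Big], \tag{5}$$

which is found by two extreme point queries. We treat $W$ and the two recorded customers directly. So we can *test* whether $J_k(t)$ is empty in $O(s\log\mu)$ time. We test all free coordinates at $t=\theta$.

- If all $J_k(\theta)$ are nonempty, then $\tau\le\theta$. If $\theta=0$, we compute the intervals $J_k(0)$ directly and stop. Otherwise we retire $W$, update the records and set $T=\theta$.
- If some $J_k(\theta)$ is empty, then $\theta<\tau\le T$. We find $\tau$ and a coordinate attaining it, as explained below. We fix that coordinate, update the floors and reinsert $W$ into the hulls.

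The invariant is preserved by the choice of $W$ in the first case and by Lemma 5 in the second. Every step but the last retires $s$ customers or fixes a coordinate, so there are at most $2\mu+1$ steps.

Apart from finding $\tau$, a step needs $O(ds)$ hull operations and $O(n+ds)=O(ds)$ other work. Since $\mu s\le2n$, the total is $O(dn)$ hull operations, including initialization, and $O(dn)$ other work.

*Finding $\tau$ by randomization.* We use [BJ02] and the random order technique of Chan [Ch99]. Set $t=\theta$ and visit the free coordinates in random order. If the test shows that $J_k(t)$ is empty, compute $t_k$ from scratch in $O(n)$ time and set $t=t_k$. Throughout, $\theta\le t\le\tau\le T$, so the tests are valid. At the end $t=\tau$.

The $j$-th coordinate causes a recomputation only if its $t_k$ exceeds all earlier ones, which has probability at most $1/j$. The expected cost of the recomputations over all steps is therefore $O(\mu n\log d)$. This is $O(dn\log\mu)$, both for $\mu=d$ and for $\mu=n\le d$.

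*Finding $\tau$ deterministically.* We use [OL81] and compute $t_k$ for every $k$ with $J_k(\theta)=\emptyset$. The endpoints in (5) are $2s$ piecewise linear functions of $t$. Their breakpoints correspond, in order, to edges of the upper and lower hulls, so there are at most $2s\mu$ of them.

We maintain bounds $\alpha<t_k\le\beta$, starting with $\alpha=\theta$ and $\beta=T$. While more than $s$ breakpoints lie in the open interval $(\alpha,\beta)$, we do the following. For each of the $2s$ functions, find the number and the median of its breakpoints in $(\alpha,\beta)$. Take the weighted median $\gamma$ of these medians, with those numbers as weights. Test $J_k(\gamma)$, and replace $\alpha$ or $\beta$ by $\gamma$ accordingly.

An iteration takes $O(s\log\mu)$ time and removes at least a quarter of the breakpoints from the interval. So there are $O(\log\mu)$ iterations.

Afterwards $O(s)$ hull vertices determine all the intervals (5) for $\alpha\le t\le\beta$. Together with $W$ and the two recorded customers, they give $O(s)$ customers whose intervals intersect in exactly $J_k(t)$ for these $t$. Their one-dimensional problem has the same threshold $t_k$, and it is solved in $O(s)$ time.

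The cost is $O(s\log^2\mu)$ per coordinate and step, and $O(dn\log^2\mu)$ in total. ∎

## 6 An optimal solution algorithm for the discrete problem

Let $\|z\|=\max_{v\in\Gamma}v\cdot z$ be a polyhedral norm, where $\Gamma$ consists of $r$ vectors. We regard $d$ and $r$ as constants. The center is to be chosen from a given set $C$ of $m$ points. The discrete lex1-center problem is the case $C=\{p_1,\dots,p_n\}$.

The feasible set is no longer convex, but Lemma 1 did not use its convexity. In place of Lemma 2 we show that the minimizers of $u$ lie on at most $r$ hyperplanes.

**Theorem 5** *For a fixed polyhedral norm in fixed dimension, a point of $C$ that minimizes $Q$ can be found deterministically in $O(m+n\log n)$ time. Finding one optimal center of the discrete lex1-center problem requires $\Omega(n\log n)$ time in the algebraic computation tree model, even for unit weights and collinear points.*

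**Proof:** We give a recursive procedure that receives a flat $A$ and a nonempty set $C'\subseteq C\cap A$, and returns a best point of $C'$. The first call has $A=\mathbb R^d$ and $C'=C$. If $A$ is a point, we return it.

Otherwise we compute the floors (2) for the pieces $\omega_i\,v\cdot(x-p_i)$. Let $\Gamma_A$ be the set of $v\in\Gamma$ for which $v\cdot x$ is not constant on $A$. It is nonempty, because $\Gamma$ spans $\mathbb R^d$. For $v\in\Gamma_A$ define
$$u_v(\sigma)=\max\{\omega_i(\sigma-v\cdot p_i)\mid \omega_i(\sigma-v\cdot p_i)>a_i\}.$$
This function is non-decreasing and can be evaluated in $O(n)$ time. A piece that is constant on $A$ never exceeds its floor, so $u(x)=\max_{v\in\Gamma_A}u_v(v\cdot x)$ on $A$.

*Computing $\tau=\min_{c\in C'}u(c)$.* Start with $D=C'$. For each $v\in\Gamma_A$, let $\sigma_v$ be the $\lceil|D|/r\rceil$-th largest of the numbers $v\cdot c$, $c\in D$. Fewer than $|D|/r$ points of $D$ have $v\cdot c>\sigma_v$. Hence some $c_0\in D$ has $v\cdot c_0\le\sigma_v$ for all $v\in\Gamma_A$. Record $u(c_0)$.

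Let $v^*$ maximize $u_v(\sigma_v)$. Every $c\in D$ with $v^*\cdot c\ge\sigma_{v^*}$ satisfies $u(c)\ge u_{v^*}(\sigma_{v^*})\ge u(c_0)$. Discard these points, of which there are at least $|D|/r$, and repeat until $D$ is empty. The least recorded value is $\tau$. The time is $O(m+n\log(m+1))$, which is $O(m+n\log n)$.

*Branching.* For $v\in\Gamma_A$ put
$$\lambda_v=\min_i\big(v\cdot p_i+\max\{\tau,a_i\}/\omega_i\big).$$
The minimizers of $u$ in $C'$ are the points with $v\cdot c\le\lambda_v$ for all $v\in\Gamma_A$. We list them in $O(m+n)$ time. By Lemma 1, they include every best point of $C'$.

If $\tau=-\infty$, they all have the same costs, and we return any of them. Otherwise, for each minimizer $c$ there are $i$ and $v\in\Gamma_A$ with $\omega_i\,v\cdot(c-p_i)=\tau>a_i$. Then $v\cdot c\ge\lambda_v$, and so $v\cdot c=\lambda_v$. Assign each minimizer to one such hyperplane.

We recurse on each nonempty class, with the flat $A\cap\{x\mid v\cdot x=\lambda_v\}$, whose dimension is smaller. We compare the at most $r$ returned points by sorting their costs, and return the best. The recursion has depth at most $d$ and degree at most $r$, so there are $O(1)$ calls. This proves the upper bound.

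*The lower bound.* Given $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n\in(0,1)$, place customers of weight $1$ on a line at
$$-1,\quad 1,\quad \tfrac32,\quad 3+\xi_j,\quad -3-\eta_j\qquad(j=1,\dots,n).$$
Every customer other than $\pm1$ has a larger maximal distance than the customer at $1$. The distances from $1$ are $4+\eta_j$, $2+\xi_j$, $2$, $0$ and $\frac12$. The distances from $-1$ are $4+\xi_j$, $2+\eta_j$, $2$, $0$ and $\frac52$.

If the multisets $\xi$ and $\eta$ differ, the $n$ largest distances decide the comparison. If they are equal, the point $1$ is strictly better. So the optimal center is unique. It is $1$ exactly when $\eta$, in non-increasing order, is lexicographically at most $\xi$ in non-increasing order.

Two runs, with $\xi$ and $\eta$ exchanged, therefore decide whether the multisets are equal. For $\eta_j=j/(n+1)$, the accepted vectors $\xi$ are $n!$ isolated points. By Ben-Or's theorem [B83], an algebraic computation tree deciding a subset of $\mathbb R^n$ with $M$ connected components has depth $\Omega(\log M-n)$. This gives $\Omega(n\log n)$. ∎

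## 7 Concluding remarks

In every fixed dimension, the continuous rectilinear problem takes $\Theta(n)$ time and the discrete one takes $\Theta(n\log n)$ time. Theorem 3 also gives each customer's cost at the optimum. By the lower bound of [H03], it is only the sorting of these costs that needs more than linear time.

We leave two questions open.

- Can the $l_\infty$ problem be solved in $O(dn)$ time when $d$ is part of the input? Theorem 4 misses this by a factor $\log\mu$ with randomization and $\log^2\mu$ without.
- Can the discrete problem with the Euclidean norm be solved in nearly linear time? Lemma 1 still applies, but the proof of Theorem 5 needs a bounded number of facet directions.
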